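# COUNTABLE STATE Q-LEARNING WITH UNBOUNDED REWARDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Q-learning, the simulated form of successive approximations, is studied for discounted Markov decision processes with countably many states, finite action sets and unbounded rewards. The rewards satisfy Harrison's growth condition or its analog for moments of order \(m\ge1\), and the states are labelled so that none is its own successor. Exact successive approximations then always converge, but Q-learning need not. Let \(\varepsilon\) be the exploration probability, \(\lambda\) the probability of continuing a simulation run, and \(1/(1+\delta(k-1))\) the \(k\)th step size. It is shown that the critical discount factor is
\[
\beta_m=[\lambda(1-\varepsilon)]^{1/m}(1-\delta/m).
\]
Below \(\beta_m\), Q-learning converges for every such process, with no truncation, projection or stability assumption. Above \(\beta_m\), there is a process with bounded action sets for which its estimates are almost surely unbounded. For \(m=1\) the boundary case is also settled: convergence in probability holds for every process satisfying Harrison's condition if and only if \(\beta\le\lambda(1-\varepsilon)(1-\delta)\). The results on convergence in probability extend to Markov renewal decision processes. The main tool is Hardy's inequality. An application is given to inventory control when demand is known only to have a finite mean.

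## 1. Introduction

The method of successive approximations computes the optimal return of a discounted Markov decision process by iterating an operator built from the transition law. When that law can only be sampled, the standard substitute is Q-learning [14], which moves one entry of a table a small step toward one sampled value of the operator. This paper asks when the substitute is valid if the state space is countable and the rewards are unbounded, as in most models of queues and inventories.

For the exact method the question was answered long ago. Blackwell [2] treated bounded rewards. Harrison [7] showed that it is enough for the expected absolute reward in the next period to exceed the present absolute reward by at most a constant. Lippman [9] and Wessels [15] enlarged the class further. These theorems rest on a contraction in a weighted supremum norm, and Harrison's holds for every discount factor \(\beta<1\).

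The convergence theorems for Q-learning, due to Watkins and Dayan [14] and Tsitsiklis [13], concern finite state spaces. Harrison's argument does not transfer to them, because his hypothesis restricts only a mean and a single sampled transition can violate it by any amount. Recent work on learning with unbounded rewards assumes an evaluation routine of given accuracy (Murthy, Grosof, Maguluri and Srikant [11]) or projects a finite-dimensional iterate onto a ball (Haque and Maguluri [5]). Ayesta, Foss, Jonckheere and Puricelli [1] showed that Q-learning on an infinite state space can fail by making the controlled system unstable. We remove that cause of failure by restarting the simulation at random, so that every state-action pair is sampled with positive frequency.

Convergence then depends on the discount factor. Suppose that Harrison's condition holds for moments of order \(m\), that a random action is tried with probability \(\varepsilon\), that a run continues with probability \(\lambda\), and that the \(k\)th update of an entry has step size \(1/(1+\delta(k-1))\). Put
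\[
\beta_m=[\lambda(1-\varepsilon)]^{1/m}(1-\delta/m).\tag{1}
\]
We prove that Q-learning converges for every process in the class if \(\beta<\beta_m\) (Theorem 9), and diverges for some process in the class if \(\beta>\beta_m\) (Theorem 13). In Harrison's case \(m=1\) it also converges at \(\beta=\beta_1\). The divergent process is fully observed, has bounded action sets, and is sampled with step sizes satisfying the usual conditions of stochastic approximation. We know of no earlier form of either theorem.

The convergence proof runs as follows. We compare the table with a clipped table built from the same observations, to which Harrison's contraction argument applies. A discrepancy between the two is passed to a predecessor each time a state is reached, and is partly erased each time its own entry is updated. A one-step form of Hardy's inequality [6] shows that erasure prevails when \(\beta<\beta_m\). For \(m=1\) and purely greedy sampling, this bookkeeping is the regrouping used by Jin, Allen-Zhu, Bubeck and Jordan [8] to bound regret in finite models with bounded rewards, and our step sizes are theirs. That nearly greedy sampling can stabilize Q-learning was shown by Meyn [10] for linear function approximation on finite state spaces. The source of divergence is the upward bias of a maximum of estimates, noted by Thrun and Schwartz [12].

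Section 2 contains the convergence theorem, and section 3 carries it over to random transition times. Section 4 constructs the divergent process. Section 5 discusses Harrison's inventory model, the meaning of (1) for finite models, and the cases left open.

## 2. Q-Learning in Discrete Time

Let \(S\) be a countable set of states, \(A_s\) the finite set of actions at \(s\), and \(Z\) the set of pairs \(z=(s,a)\). Use of \(z\) earns \(r(z)\) and leads to \(s'\) with probability \(p(s'|z)\). Any remaining probability leads to a stopping state, at which all functions of the state are taken to be zero. The discount factor satisfies \(0<\beta<1\). A *table* is a function \(Q:Z\to\mathbb R\). We write
\[
PU(z)=\sum_{s'\in S}p(s'|z)U(s'),\qquad MQ(s)=\max_{a\in A_s}Q(s,a),\qquad w=M|r|,
\]
and define the optimal return operator by \(TQ=r+\beta PMQ\). Fix a real number \(m\ge1\) and a starting distribution \(\nu\).

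**Assumptions:**

(i) There is \(d>0\) such that \([Pw^m(s,a)]^{1/m}\le w(s)+d\) for all \((s,a)\in Z\).

(ii) \(\sum_s\nu(s)w(s)^m<\infty\), and every state is accessible from the support of \(\nu\).

(iii) \(p(s|s,a)=0\) for all \((s,a)\in Z\).

For \(m=1\), assumption (i) follows from the assumptions of [7, section 2]. For larger \(m\) it is of the type used in [9]. Assumption (iii) can always be arranged by recording the parity of the period in the state. This leaves the optimal returns unchanged and amounts to keeping separate tables for even and odd periods.

The algorithm has parameters \(0<\varepsilon<1\), \(0<\lambda<1\) and \(0<\delta\le1\). It starts from the zero table and performs a sequence of *runs*, each beginning at a state drawn from \(\nu\). Steps are numbered \(t=1,2,\dots\) consecutively through all runs. Step \(t\), taken at state \(s_t\), is as follows.

1. With probability \(1-\varepsilon\) choose a *greedy* action, meaning a maximizer of \(Q(s_t,\cdot)\). Ties are broken either uniformly or by a fixed order of the actions. With probability \(\varepsilon\) choose uniformly from \(A_{s_t}\). Call the resulting pair \(z_t\).
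2. Observe \(r_t=r(z_t)\) and a successor \(s_t'\). Take the *reading* \(v_t=MQ(s_t')\).
3. If this is the \(k\)th use of \(z_t\), replace \(Q(z_t)\) by
\[
(1-\alpha_k)Q(z_t)+\alpha_k(r_t+\beta v_t),\qquad \alpha_k=\frac1{1+\delta(k-1)}.
\]
We call \(r_t+\beta v_t\) the *target*.
4. If the process has not stopped, continue from \(s'_t\) with probability \(\lambda\). Otherwise the run ends.

At the end of run \(n\), let \(Q_n\) be the table, \(t_n\) the number of steps taken, \(N_n(z)\) the number of uses of \(z\), and \(\mathcal F_n\) the history. Put \(\rho=\lambda(1-\varepsilon)\).

For an integer \(K\ge0\), let \([x]_K\) be the point of \([-K,K]\) nearest to \(x\), and define
\[
T_KQ(z)=E\,[r(z)+\beta MQ(s')]_K ,
\]
the expectation being over the successor \(s'\) of \(z\). Let \(B\) be the set of tables for which \(|Q(s,a)|/(1+w(s))\) is bounded. The first lemma is Harrison's argument.

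**Lemma 1:**

a) \(T\) and \(T_K\) have unique fixed points \(Q^*\) and \(Q_K^*\) in \(B\).

b) If \(Q\in B\) and \(Q\ge TQ\), then \(Q\ge Q^*\). The same holds with the inequalities reversed, and for \(T_K\) and \(Q_K^*\).

c) \(|Q^*_K(s,a)|\le C_0(1+w(s))\), where \(C_0\) depends only on \(\beta\) and \(d\). Also \(Q_K^*\to Q^*\) pointwise as \(K\to\infty\).

**Proof:** By Jensen's inequality, \(Pw\le w+d\). Choose \(\beta<\beta'<1\) and put \(d'=\beta d/(\beta'-\beta)\), so that \(\beta P(w+d')\le\beta'(w+d')\). In the complete norm \(\|Q\|=\sup|Q|/(w+d')\), both operators are monotone contractions of modulus \(\beta'\) which send \(0\) into the unit ball. Banach's theorem gives (a), and iteration gives (b).

Moreover \(\|T_K^j0-Q_K^*\|\le\beta'^j/(1-\beta')\) for all \(j\ge0\), and likewise for \(T\). For fixed \(j\), induction and dominated convergence give \(T_K^j0\to T^j0\) pointwise. This proves (c). Q.E.D.

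The function \(MQ^*\) is the optimal return, and the greedy actions of \(Q^*\) are the optimal ones [7, 15]. We wish to show that \(Q_n\to Q^*\).

**Lemma 2:**

a) There are constants \(\kappa_z>0\) such that almost surely, for each \(z\) and all large \(n\), \(N_n(z)\ge\kappa_zn\) and \(t_n\le2n/(1-\lambda)\).

b) An entry which has received the targets \(y_1,\dots,y_k\), with \(k\ge1\), equals \(\sum_i\omega_{ki}y_i\). The weights sum to one and satisfy \(0\le\omega_{k1}\le\dots\le\omega_{kk}\le1/(\delta k)\).

c) Let \(s'_{(i)}\) be the successor at the \(i\)th use of \(z\). If \(g(s'_{(1)})\) is integrable, then \(\sum_i\omega_{ki}g(s'_{(i)})\to Eg(s'_{(1)})\) almost surely.

**Proof:** By (ii), each run uses \(z\) with conditional probability bounded away from zero. The run lengths are dominated by independent geometric variables. Hence (a) follows from the strong law.

In (b) we have \(\omega_{ki}=\alpha_i\prod_{j=i+1}^k(1-\alpha_j)\). The weights sum to one because \(\alpha_1=1\), and \(\omega_{k,i+1}/\omega_{ki}=(1+\delta(i-1))/(\delta i)\ge1\).

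The variables in (c) are independent and identically distributed. If \(H_i\) are their centered partial sums, summation by parts bounds the error by \(2\max_{i\le k}|H_i|/(\delta k)\), which tends to zero. Q.E.D.

The *clipped table* \(Q^K\) starts at zero and is updated alongside \(Q\), with the same pairs, successors and step sizes, but with targets \([r_t+\beta MQ^K(s_t')]_K\). It has no influence on the actions, and \(|Q^K|\le K\).

**Lemma 3:** Almost surely, every entry of \(Q^K\) converges to the corresponding entry of \(Q^*_K\).

**Proof:** Almost surely, Lemma 2(c) holds simultaneously for all \(z\) and all \(g=[r(z)+\beta U]_K\), where \(U\) is rational-valued and constant outside a finite subset of \(S\). Let \(\overline Q\) be the upper limit of \(Q^K\). Choose such a \(U\) with \(U>M\overline Q\) on a finite set and \(U=K\) on the rest of \(S\). From some step onward \(MQ^K\le U\), and the weight of the earlier targets tends to zero. Therefore \(\overline Q(z)\le E[r(z)+\beta U(s')]_K\).

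Letting \(U\to M\overline Q\) pointwise gives \(\overline Q\le T_K\overline Q\), so \(\overline Q\le Q_K^*\). The lower limit is treated symmetrically. Q.E.D.

Clipping changes the target at step \(t\) by at most
\[
\xi_t=(|r_t|-(1-\beta)K)^+.
\]
Let \(G_n(K)\) be the sum of \(\xi_t^m\) over run \(n\).

**Lemma 4:** There are finite numbers \(\psi(K)\), tending to zero as \(K\to\infty\), such that \(E(G_n(K)|\mathcal F_{n-1})\le\psi(K)\) for all \(n\).

**Proof:** Put \(f_0=((w-(1-\beta)K)^+)^m\) and \(f_{j+1}=MPf_j\). However the actions are chosen, step \(j+1\) of a run contributes at most \(\lambda^j\sum_s\nu(s)f_j(s)\) to the expectation. By (i) and Minkowski's inequality, \(f_j\le(w+jd)^m\). By induction and dominated convergence, \(f_j\to0\) pointwise as \(K\to\infty\). A further use of dominated convergence shows that \(\psi(K)=\sum_j\lambda^j\sum_s\nu(s)f_j(s)\) has the stated properties. Q.E.D.

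For the rest of this section assume \(\delta<m\), since otherwise \(\beta_m=0\), and put \(h=(1-\delta/m)^{-1}\). Then \(\beta<\beta_m\) means \((h\beta)^m<\rho\). The next lemma adapts the telescoping proof of Hardy's inequality [6, Theorem 326].

**Lemma 5:** If \(x,y\ge0\) and \(0\le x'\le(1-\alpha_k)x+\alpha_ky\), then
\[
(1+h\delta k)\,x'^m-(1+h\delta(k-1))\,x^m\le(hy)^m-x^m .
\]

**Proof:** We may take \(x'\) as large as allowed, so that \(y=x'+\delta(k-1)(x'-x)\). By convexity,
\[
m\,y\,x'^{m-1}\ge m\,x'^m+\delta(k-1)(x'^m-x^m).
\]
By Young's inequality, \(m(hy)x'^{m-1}\le(hy)^m+(m-1)x'^m\). Multiply the first inequality by \(h\), combine it with the second, and use \(hm-m=h\delta\). Q.E.D.

An *excess table with correction probability* \(\sigma\) is a nonnegative table \(D\), together with numbers \(u_t\), both determined by the history. The table starts at zero and changes at step \(t\) only in the entry \(z_t\). We require the following.

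- The number \(u_t\) is known once \(s_t'\) is drawn, and \(0\le u_t\le MD(s_t')\).
- The new entry is at most \((1-\alpha_k)D(z_t)+\alpha_k(\xi_t+\beta u_t)\).
- Let \(I_t\) indicate that the run continues and that \(D(z_{t+1})\ge u_t\) before the next update. If \(u_t>0\), then \(I_t=1\) with conditional probability at least \(\sigma\), given the history through \(s_t'\).

Let \(D_n\) be this table after run \(n\), and put \(\Phi_n=\sum_z(1+h\delta N_n(z))D_n(z)^m\). Applying Lemma 5 at each step gives
\[
\Phi_n-\Phi_{n-1}\le\sum_{t\in\text{run }n}\big[h^m(\xi_t+\beta u_t)^m-I_tu_t^m\big].\tag{2}
\]

We treat two modes of convergence together. Let \(\mathcal W_n=[n,2n]\) in the *weak sense* and \(\mathcal W_n=[n,\infty)\) in the *strong sense*. Events \(E_n\) hold *ultimately* if the probability that \(E_i\) holds for all \(i\in\mathcal W_n\) tends to one. Nonnegative random variables \(X_n(K)\) are *negligible* if, for every \(\eta>0\),
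\[
\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \Pr\Big[\sup_{i\in\mathcal W_n}X_i(K)>\eta\Big]=0.
\]

Two facts will be used. First, if \(X\) is negligible and the events \(E_n\cup\{X_n(K)>\eta\}\) hold ultimately for each large \(K\), then so do the events \(E_n\). Second, if the \(E_n\) hold ultimately, then so do the events \(\bigcap_{\theta n\le i\le n}E_i\) for any \(\theta>0\), because boundedly many windows cover \([\theta n,2n]\).

The strong sense requires one more condition, which will turn out to be dispensable when \(m>1\).

**Assumption (iv):** There is an integrable \(Y\ge0\) such that \(\Pr[G_n(0)>x\mid\mathcal F_{n-1}]\le\Pr[Y>x]\) for all \(n\) and \(x\).

**Lemma 6:** Suppose that an excess table with correction probability \(\sigma\) is given for each \(K\).

a) If \((h\beta)^m<\sigma\), then \(n^{-1}\big[\Phi_n+\sum_{t\le t_n}(\xi_t^m+u_t^m)\big]\) is negligible in the weak sense. Under (iv) it is negligible in the strong sense.

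b) If \(m=1\) and \(h\beta=\sigma\), then \(\Phi_n/n\) is negligible in the weak sense.

**Proof:** Choose \(C\) and \(\sigma'\) such that
\[
h^m(\xi+\beta u)^m\le C\xi^m+\sigma'u^m\qquad(\xi,u\ge0),\tag{3}
\]
with \(\sigma'<\sigma\) in case (a) and \(\sigma'=\sigma\) in case (b). Put
\[
x_t=u_t^m,\qquad X_t=x_1+\dots+x_t,\qquad \Psi_n=\Phi_n+(\sigma-\sigma')X_{t_n}.
\]

At the \(j\)th step of run \(n\), \(u_t\) is at most \(\max D_{n-1}\) plus the sum of the \(\xi\)'s so far in that run. By the bounds in the proof of Lemma 4, the contribution of this step to \(E(X_{t_n}|\mathcal F_{n-1})\) is at most \(\lambda^j\) times a polynomial in \(j\). We may therefore take conditional expectations in (2), obtaining
\[
E(\Psi_n|\mathcal F_{n-1})\le\Psi_{n-1}+C\psi(K).
\]
Thus \(\Psi_i+C(2n-i)\psi(K)\), for \(0\le i\le2n\), is a nonnegative supermartingale, and
\[
\Pr\Big[\max_{i\le2n}\Psi_i>\eta n\Big]\le2C\psi(K)/\eta .
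\]
Since also \(E\sum_{i\le2n}G_i(K)\le2n\psi(K)\), the weak assertions follow.

Now assume (iv) and \(\sigma'<\sigma\). Let \(J_t\) be the conditional mean of \(I_t\), given the history through \(s_t'\), minus \(I_t\). By (2) and (3),
\[
\Psi_n\le C\sum_{i\le n}G_i(K)+\sum_{t\le t_n}x_tJ_t .\tag{4}
\]
On an enlarged probability space, the conditional quantile transformation gives independent copies \(Y_i\) of \(Y\) with \(G_i(0)\le Y_i\). For any constant \(y\), we have \(G_i(K)\le\min(G_i(K),y)+(Y_i-y)^+\). Apply the strong law for bounded martingale differences to the first term and the ordinary strong law to the second, and let \(y\to\infty\). This gives
\[
\limsup_n\, n^{-1}\sum_{i\le n}G_i(K)\le\psi(K)\quad\text{almost surely.}
\]

It remains to show that the last sum in (4) is almost surely \(o(n+X_{t_n})\). Let \(n\) be a power of two, put \(x^*=\max_{t\le t_n}x_t\), and consider the martingale
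\[
\mathcal M_t=\sum_{i\le\min(t,t_n)}\frac{x_iJ_i\,1\{x_i\le n\}}{n+X_i}.
\]
Since \(\sum_i x_i/(n+X_i)^2\le1/n\), the sum of its squared increments is at most \(\min(x^*/n,1)\). The inequalities of Doob and Burkholder [4] bound \(E\sup_t\mathcal M_t^4\) by an absolute constant times the second moment of that sum.

By induction, \(D\) never exceeds \((1-\beta)^{-1}\) times the largest \(\xi\) seen so far. Hence \(x^*\le(1-\beta)^{-m}\max_{i\le n}Y_i\). It follows that both \(E\sup_t\mathcal M_t^4\) and \(\Pr[x^*>n]\) are at most a constant times \(nE\min(Y/n,1)^2\). The sum of this last quantity over powers of two is at most \(4EY\).

So almost surely, along powers of two, \(\sup_t|\mathcal M_t|\to0\) and eventually \(x^*\le n\). Summation by parts then gives
\[
\Big|\sum_{i\le t}x_iJ_i\Big|\le2(n+X_t)\sup_j|\mathcal M_j|\qquad(t\le t_n).
\]
Every run index is within a factor of two of the next power of two, so the required estimate follows. Q.E.D.

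In the next two lemmas, "ultimately" has the weak sense. It has the strong sense too if (iv) holds and the case \(\beta=\beta_1\) of Lemma 7 is excluded.

**Lemma 7:** Suppose that \(\beta<\beta_m\), or that \(m=1\) and \(\beta=\beta_1\), or that \(r\) is bounded above. Then for each \(z\) and \(\eta>0\), ultimately \(Q_n(z)\le Q^*(z)+\eta\).

**Proof:** Let \(D=(Q-Q^K)^+\). By Lemmas 1(c) and 3, it suffices to show that \(D_n(z)\) is negligible. If \(r\) is bounded above and \(K\) is large, clipping never lowers a target, so \(D=0\).

In the other cases put \(u_t=(v_t-MQ^K(s_t'))^+\). The target of \(Q\) exceeds that of \(Q^K\) by at most \(\xi_t+\beta u_t\). Also \(u_t\le D(s_t',a)\) for every greedy action \(a\). By (iii), step \(t\) does not alter the entries at \(s_t'\). Hence \(D\) is an excess table with correction probability \(\rho\). Since \(h\delta N_n(z)D_n(z)^m\le\Phi_n\), Lemmas 2(a) and 6 complete the proof. Q.E.D.

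The lower bound needs a different argument, because an entry that is too low is not favored by greedy sampling.

**Lemma 8:** If \((h\beta)^m<\lambda\), then for each \(z\) and \(\eta>0\), ultimately \(Q_n(z)\ge Q^*(z)-\eta\).

**Proof:** Let \(\underline Q(z)\) be the supremum of the constants \(x\le Q^*(z)\) such that, ultimately, every value held by the entry \(Q(z)\) during run \(n\) is at least \(x\). By Lemma 1(b), it suffices to prove that \(\underline Q\in B\) and \(\underline Q\ge T\underline Q\).

Let \(W^K\) be the clipped table formed with the rewards \(|r|\). Put
\[
D=(-Q-W^K)^+,\qquad u_t=(-v_t-MW^K(s_t'))^+ .
\]
The negative of the target of \(Q\) exceeds the target of \(W^K\) by at most \(\xi_t+\beta u_t\). This time \(u_t\le D(s_t',a)\) for *every* action \(a\), so \(D\) is an excess table with correction probability \(\lambda\). By Lemma 6(a), Lemma 2(a) and Hölder's inequality,
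\[
\Delta_n(K)=\frac1{\delta N_{n-1}(z)}\sum_{t\le t_n}(\xi_t+u_t)
\]
is negligible. By Lemma 2(b), at any time during run \(n\) it bounds the weighted average of \(\xi_t+u_t\) over the uses of \(z\). In particular \(D(z)\le\Delta_n(K)\) throughout run \(n\).

By Lemmas 1(c) and 3, the limit of \(W^K\) is at most \(C_0(1+w)\) for every \(K\). Therefore \(\underline Q\ge-C_0(1+w)\), and \(\underline Q\in B\).

Now fix \(z\), \(\eta\) and \(K\). Let \(U=M\underline Q-\eta\) on a finite set \(F\subset S\), and \(U=-K\) on the rest of \(S\). Take \(F\) so large that \(PU(z)\ge PM\underline Q(z)-2\eta\). Every reading satisfies \(v_t\ge-K-u_t\). By the definition of \(\underline Q\), for any \(\theta>0\) it is therefore ultimately true that
\[
v_t\ge U(s_t')-u_t\quad\text{at every step of every run }i\text{ with }\theta n\le i\le n .
\]
In earlier runs this inequality fails by at most \(K+\sup|U|\). During run \(n\), those runs have total weight at most \(t_{\lceil\theta n\rceil}/(\delta N_{n-1}(z))\) in the entry \(Q(z)\). By Lemma 2(a), their effect is ultimately less than \(\eta\) if \(\theta\) is small enough.

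Using Lemma 2(c), we conclude that ultimately every value of \(Q(z)\) during run \(n\) is at least
\[
r(z)+\beta PU(z)-2\eta-\Delta_n(K)\ \ge\ T\underline Q(z)-4\eta-\Delta_n(K).
\]
Here \(K\) and \(\eta\) are arbitrary, \(\Delta\) is negligible, and \(T\underline Q\le TQ^*=Q^*\). Hence \(\underline Q\ge T\underline Q\). Q.E.D.

**Theorem 9:** Assume (i)–(iii).

a) If \(\beta<\beta_m\), or if \(m=1\) and \(\beta=\beta_1\), then \(Q_n(z)\to Q^*(z)\) in probability for every \(z\).

b) If \(\beta<\beta_m\), and either \(m>1\) or (iv) holds, the convergence is almost sure.

c) If \(r\) is bounded above, the hypothesis \(\beta<\beta_m\) in (a) and (b) may be replaced by \(\beta<\lambda^{1/m}(1-\delta/m)\).

**Proof:** Since \(\rho<\lambda\), Lemmas 7 and 8 apply in every case. They prove everything except almost sure convergence for \(m>1\) without (iv).

In that case choose \(1\le m'<m\) so close to \(m\) that the strict inequality for \(\beta\) persists. Assumptions (i) and (ii) hold with \(m'\). The reward at step \(j+1\) of a run, taken as zero if there is no such step, has conditional absolute \(m\)th moment at most \(\lambda^j\sum_s\nu(s)(w(s)+jd)^m\). By Minkowski's inequality, the sum of \(|r_t|^{m'}\) over a run has a uniformly bounded conditional moment of order \(m/m'>1\). Markov's inequality now gives (iv) with \(m'\) in place of \(m\). Q.E.D.

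Inequality (2) also yields a bound valid after any number of runs. It has the form of the elementary bound \(\sup|r|/(1-\beta)\), with \(\beta_m\) in place of \(1\).

**Corollary 10:** If \(\beta<\beta_m\), then for every \(n\),
\[
\Big(E\sum_{t\le t_n}|v_t|^m\Big)^{1/m}\le\frac1{\beta_m-\beta}\Big(E\sum_{t\le t_n}|r_t|^m\Big)^{1/m}.
\]

**Proof:** With \(K=0\), the choice \(D=|Q|\), \(u_t=|v_t|\) is an excess table with correction probability \(\rho\). Denote the two norms by \(\|v\|\) and \(\|r\|\). They are finite by the proof of Lemma 6. Summing (2) and using Minkowski's inequality gives \(\rho^{1/m}\|v\|\le h(\|r\|+\beta\|v\|)\). Q.E.D.

## 3. The Passage to Markov Renewal Processes

Suppose now that a use of \(z\) produces a successor \(s'\), a transition time \(\tau>0\), and a random reward \(\tilde r\) valued at the start of the transition. Their joint law depends only on \(z\). With interest rate \(\gamma>0\), put \(\zeta=e^{-\gamma\tau}\). Following Bradtke and Duff [3], the algorithm uses the target \(\tilde r_t+\zeta_tv_t\). We redefine
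\[
w(s)=\max_{a\in A_s}\big(E(|\tilde r|^m\mid s,a)\big)^{1/m},\qquad TQ(z)=E[\tilde r+\zeta MQ(s')],
\]
and assume that \(w\) is finite. The operator \(T_K\) is again obtained by clipping inside the expectation.

**Assumption (v):** \(E(\zeta^m\mid z,s')\le\beta^m\) for all \(z\in Z\) and \(s'\in S\) with \(p(s'|z)>0\).

For \(m=1\) this is the regularity condition of [7, section 3].

**Theorem 11:** Under (i)–(iii) and (v), Corollary 10 and the assertions of Theorem 9 about convergence in probability remain true.

**Proof:** We list the changes to section 2.

Lemma 1 holds because \(E|\tilde r|\le w(s)\) and \(E(\zeta|z,s')\le\beta\). In Lemmas 2(c) and 3, the test functions depend on the triple \((s',\zeta,\tilde r)\). The triples observed at successive uses of \(z\) are again independent and identically distributed.

The clipping error is now at most \(\xi_t=(|\tilde r_t|-(1-\zeta_t)K)^+\). In Lemma 4 take \(f_0(s)=\max_aE(\xi^m|s,a)\). This is at most \(w(s)^m\), and it tends to zero as \(K\to\infty\) because \(\zeta<1\).

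In the definition of an excess table and in (2), replace \(\beta u_t\) by \(\zeta_tu_t\). The last term of (3) becomes \(\sigma'(\zeta_t/\beta)^mu_t^m\). In each application, \(u_t\) is determined by the earlier history and \(s_t'\). By (v), the conditional mean of this term is therefore at most \(\sigma'u_t^m\). So the proof of the weak assertions of Lemma 6 is unchanged. The same observation gives \(\|\zeta v\|\le\beta\|v\|\) in Corollary 10.

Lemmas 7 and 8 now follow as before. In Lemma 8, choose \(F\) so that \(E\zeta U(s')\ge E\zeta M\underline Q(s')-2\eta\), and apply Lemma 2(c) to \(\tilde r+\zeta U(s')\). The case of rewards bounded above needs one further remark, since clipping can now lower a target when \(\zeta_t\) is near one. In this section that case is to be understood as a bound on the reward *rate*, that is, \(\tilde r\le C(1-\zeta)\) for some constant \(C\). Then clipping never lowers a target when \(K\ge C\), as Lemma 7 requires. Q.E.D.

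Thus part (c) of Theorem 9 applies, in particular, to Markov renewal processes having only costs. A discrete-time process is the case of constant \(\tau\), so the example of the next section shows that \(\beta_m\) cannot be improved in Theorem 11.

## 4. Divergence Beyond the Critical Discount Factor

We return to discrete time and assume \(\beta>\beta_m\), allowing \(\delta=m=1\). The basic component is a tree with a rare prize beyond its leaves. One lucky observation makes one branch greedy. The simulation then follows that branch, but seldom reaches its end, and the error travels to the root before it is corrected.

Put \(c=1/\delta\). Since \(1-\alpha_i=(1+c/(i-1))^{-1}\) for \(i\ge2\), Bernoulli's inequality gives
\[
\prod_{i=j+1}^{j'}(1-\alpha_i)\ge(j/j')^c\qquad(1\le j\le j').\tag{5}
\]
The ratio of the two sides tends to one as \(j\to\infty\), uniformly in \(j'\). We call the left side the *retention* of an entry between its \(j\)th and \(j'\)th updates.

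**Lemma 12:** There is an integer \(A\) with the following property. For every large \(\ell\) there exist an integer \(N\ge2^\ell\) and a process satisfying (ii) and (iii) such that

a) there are at most \((2A)^\ell\) states, each with at most \(A+1\) actions;

b) \(r\ge0\) and \(Pw^m\le1\), while \(w=0\) and \(MQ^*\le1\) on the support of \(\nu\);

c) \(\sum_s\nu(s)\,E\,MQ_n(s)\ge2^\ell\) for \(N\le n\le2N\).

**Proof:** *Constants.* The supremum of \(c\mu\,e^{1-(c-1/m)\mu}\) over \(\mu>0\) is \((1-\delta/m)^{-1}\), read as \(\infty\) if \(\delta=m\). Since \(\beta>\beta_m\), we can fix \(\mu\) with
\[
\beta\rho^{-1/m}c\mu\,e^{1-(c-1/m)\mu}>1.
\]
If \(\theta=e^{\mu/b}\), then \((b-1)(1-\theta^{-c})\to c\mu\) as \(b\to\infty\). So we can fix an integer \(b\ge2\) and numbers \(0<\gamma_1<\theta^{-c}<\gamma_2<1\) with
\[
\Gamma=\beta\,e\,(b-1)(1-\gamma_2)\,\gamma_1^{\,b}\,(e^\mu/\rho)^{1/m}>1 .
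\]

For a positive integer \(k\), to be chosen last, put
\[
A=\lceil(e^\mu/\rho)^k\rceil,\qquad L=k\ell,\qquad H=\ell+L .
\]
Write \(x\gtrsim y\) if \(x\ge C^{-\ell}y\) for all large \(\ell\), where \(C\) *does not depend on \(k\)*. How large \(\ell\) must be may depend on \(k\), so factors polynomial in \(\ell\) can be ignored. Write \(x\approx y\) if the relation holds both ways. For example, \(A^\ell\approx(e^\mu/\rho)^L\).

*The process.* Take a rooted tree with levels \(0,\dots,H\). Nodes on levels \(0,\dots,\ell-1\) have \(A\) children, and nodes on levels \(\ell,\dots,H-1\) have one. The levels from \(\ell\) onward thus form \(A^\ell\) disjoint *chains*. There is also one prize state, whose single action earns \(R\) and stops. All other rewards are zero.

Each node has \(A+1\) actions. For each child there is one action leading to it. At a leaf there is one action which *wins*, meaning that it leads to the prize state, with probability \(R^{-m}\), and stops otherwise. All remaining actions stop. If ties are broken by a fixed order, a stopping action is placed first.

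The distribution \(\nu\) picks a level uniformly and then a node on that level uniformly. Properties (a) and (b) hold for large \(\ell\) and any \(R\ge1\). At a node whose entries are all zero, each non-stopping action is chosen with probability between \(\varepsilon'=\varepsilon/(A+1)\) and \(1/A\).

Consider a branch \(x_0,\dots,x_H\) from the root to a leaf. For \(j<H\) let \(z_j\) be the pair leading from \(x_j\) to \(x_{j+1}\), and let \(z_H\) be the pair that can win at \(x_H\). If each \(z_j\) is the only greedy choice at its node, a run uses \(z_j\) with probability
\[
\pi_j=g\sum_{i\le j}\nu(x_i)(\lambda g)^{j-i},\qquad g=1-\varepsilon+\varepsilon'.
\]
Since \(k/A\) is bounded in \(k\), we have \((\lambda g)^L\approx\rho^L\). The term \(i=0\) shows that \(\pi_j\gtrsim\rho^L\) for all \(j\), and that \(\pi_j\gtrsim1\) for \(j\le\ell\). Also \(\pi_H\le\max((\lambda g)^L,A^{-\ell})\), so \(\pi_H\approx\rho^L\).

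Define \(\tau_i=\lceil C_1^\ell\rho^{-L}\theta^i\rceil\). Choose \(C_1\), independently of \(k\), so large that for large \(\ell\)
\[
\pi_j\tau_0\ge4^\ell\quad(0\le j\le H),\qquad \pi_j\tau_{bL}\ge4^\ell A^\ell\quad(0\le j\le\ell).\tag{6}
\]
Finally put \(N=2\tau_{bL+\ell}\) and \(R=(2N)^{1/m}\). Then \(R^m\approx N\approx A^\ell\) and \(R^m\ge A^\ell\). We follow the algorithm through three stages.

*Stage 1: a lucky leaf.* As long as all entries at nodes are zero, the paths of successive runs are independent and identically distributed. Each visits a given chain with probability at most \(A^{-\ell}\). Each wins with a probability \(\pi\) satisfying \(\varepsilon'R^{-m}/(H+1)\le\pi\le R^{-m}\).

Consider the event that, for some \(i<i'\le A^\ell\), run \(i\) wins and continues to the prize state, run \(i'\) wins, and no other run before \(i'\) wins or visits the chain on which run \(i'\) wins. Its probability is at least
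\[
\binom{A^\ell}{2}\lambda\pi^2(1-2A^{-\ell})^{A^\ell}\gtrsim1 .
\]
On this event, run \(i\) sets the prize entry to \(R\). Let \(x_0,\dots,x_H\) be the branch ending at the winning leaf of run \(i'\). After that run, \(Q(z_H)\ge\beta R/2\), all other entries at nodes are zero, and each pair on the chain has been used at most twice.

The outcomes of the chance move at a leaf can be drawn in advance, one for each run, independently of everything else. We condition on all later outcomes through run \(2N\) being losses. This has probability at least \((1-1/(2N))^{2N}\ge1/4\).

*Stage 2: the branch becomes greedy.* Positive entries remain positive. The entries \(z_{H-1},z_{H-2},\dots,z_0\) become positive in that order, and all other entries at nodes remain zero.

Suppose that \(z_j\) is next. A run uses it with probability at least \(\varepsilon'\nu(x_j)\). A run visits the chain with probability at most \((H+1)\nu(x_j)\). To see this, note that the run must start at some \(x_i\). For \(i\ge j\) we have \(\nu(x_i)\le\nu(x_j)\). For \(i<j\), each branching level between \(x_i\) and \(x_j\) is passed correctly with probability at most \(1/A\), so this starting point also contributes at most \(\nu(x_j)\).

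The expected wait for \(z_j\) is therefore at most \((H+1)A^\ell/\varepsilon'\) runs. By Wald's identity, the expected number of these runs that visit the chain is at most \((H+1)/\varepsilon'\). Let \(n_0\) be the run after which the whole branch is first positive. By Markov's inequality, for large \(\ell\) there is conditional probability at least \(1/2\) that \(n_0\le2^\ell A^\ell\) and that each pair on the chain has by then been used at most \(2^\ell\) times. We assume this event.

*Stage 3: the error reaches the root.* The number of uses of \(z_j\) in the \(\tau\) runs after \(n_0\) is binomial with parameters \(\tau\) and \(\pi_j\). Consider the two ranges of indices
\[
\ell\le j\le H,\ \ 0\le i\le bL;\qquad\qquad 0\le j\le\ell,\ \ bL\le i\le bL+\ell .
\]
By (6), in both ranges the uses of \(z_j\) through run \(n_0\) number at most \(2^{-\ell}\pi_j\tau_i\). There are only polynomially many indices, and all the binomial means are at least \(4^\ell\). So by Chebyshev's inequality, with conditional probability tending to one,
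\[
N_{n_0+\tau_i}(z_j)=(1+o(1))\,\pi_j\tau_i
\]
uniformly over both ranges. On this event, within either range, the retention of \(z_j\) between runs \(n_0+\tau_i\) and \(n_0+\tau_{i+1}\) lies between \(\gamma_1\) and \(\gamma_2\).

Put \(q_j(i)=Q_{n_0+\tau_i}(z_j)\) and \(q_{H+1}=0\). All targets are nonnegative. Hence, for \(j<H\), the entry \(z_{j+1}\) stays at least \(\gamma_1q_{j+1}(i)\) during the interval. The new targets of \(z_j\) receive total weight at least \(1-\gamma_2\). Therefore
\[
q_j(i+1)\ge\gamma_1\big[q_j(i)+\beta(1-\gamma_2)\,q_{j+1}(i)\big].\tag{7}
\]
This holds for \(\ell\le j\le H\), \(0\le i<bL\), and for \(0\le j<\ell\), \(bL\le i<bL+\ell\).

By (5), \(q_H(0)\ge\tfrac12\beta R\,(2\pi_H\tau_0)^{-c}\gtrsim(e^\mu/\rho)^{L/m}\). Iterating (7) along the chain, and using \(\binom{bL}{L}\ge(e(b-1))^L/(eL)\), we obtain
\[
q_\ell(bL)\ge\binom{bL}{L}\gamma_1^{\,bL}[\beta(1-\gamma_2)]^L\,q_H(0)\gtrsim\Gamma^L .
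\]
Another \(\ell\) applications of (7) give \(q_0(bL+\ell)\gtrsim\Gamma^L\).

Now \(n_0+\tau_{bL+\ell}\le N\), and by that run \(z_0\) has been used \(\gtrsim N\) times. It is used at most \(2N\) times through run \(2N\). By (5), \(Q_n(z_0)\gtrsim\Gamma^L\) for all \(N\le n\le2N\).

The events of the three stages have joint probability \(\gtrsim1\), and \(\nu(x_0)=1/(H+1)\). So for large \(\ell\) the sum in (c) is at least \((\Gamma^k/C)^\ell\), with \(C\) independent of \(k\). Choose \(k\) with \(\Gamma^k\ge2C\). Q.E.D.

**Theorem 13:** If \(\beta>\beta_m\), there is a process satisfying (i)–(iii), with bounded action sets, \(r\ge0\) and \(Pw^m\le1\), which has the following property. For some pair \(z\) and some deterministic sequence \(n_\ell\to\infty\),
\[
Q^*(z)\le1\qquad\text{and}\qquad Q_{n_\ell}(z)\to\infty\ \text{ almost surely.}
\]

**Proof:** For each large \(\ell\), take \(\Lambda_\ell\) disjoint copies of the process of Lemma 12, where \(\Lambda_\ell\) is chosen below. Add a state \(o\) at which every run begins. Its single pair \(z\) earns nothing. It leads to each copy of type \(\ell\) with probability \(\ell^{-2}/\Lambda_\ell\), the state within the copy being drawn from that copy's starting distribution. With the remaining probability it stops. The assertions about the process and about \(Q^*(z)\) follow from Lemma 12(a) and (b).

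Say that a run *enters* a copy if it moves there and continues. We may assign to each copy, in advance, the random choices to be used at its successive entries, including the starting states. Indexed by their own entries, the copies then evolve as in Lemma 12. They are independent of one another and of the order in which they are entered.

Fix \(\ell\) and its integer \(N\). For each copy of type \(\ell\), let \(V\) be the sum of the readings taken from \(o\) at its entries numbered \(N+1,\dots,2N\). These variables are independent, identically distributed and bounded, with mean at least \(2^\ell N\). Their law does not depend on \(\Lambda_\ell\). Choose \(\Lambda_\ell\) so large that the sum of \(\lceil\Lambda_\ell/2\rceil\) of them exceeds \(\Lambda_\ell2^\ell N/4\) with probability at least \(1-2^{-\ell}\).

Put \(n_\ell=\lceil3N\ell^2\Lambda_\ell/\lambda\rceil\). Call a copy *timely* if it is entered at most \(N\) times in the first \(n_\ell/4\) runs and at least \(2N\) times in the first \(n_\ell\) runs. By Chebyshev's inequality, a copy fails to be timely with probability \(O(1/N)\). So with probability \(1-O(2^{-\ell})\) at least half of the copies are timely. Timeliness is independent of the variables \(V\). Hence, with probability \(1-O(2^{-\ell})\), the readings taken from \(o\) in runs \(n_\ell/4<i\le n_\ell\) total at least \(\Lambda_\ell2^\ell N/4\).

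The pair \(z\) is used once in each run. By (5) and \(\alpha_i\ge1/i\), each of those runs has weight at least \(4^{-c}/n_\ell\) in \(Q_{n_\ell}(z)\). All targets are nonnegative. Thus \(Q_{n_\ell}(z)\) is at least a fixed positive multiple of \(2^\ell/\ell^2\), except with probability \(O(2^{-\ell})\). The Borel–Cantelli lemma completes the proof. Q.E.D.

Since \(Pw\le1\), this process satisfies Harrison's assumptions in their original form. Theorems 9 and 13 therefore give a complete answer for his class.

**Corollary 14:** Q-learning converges in probability for every process satisfying (ii), (iii) and the assumptions of [7, section 2] if and only if
\[
\beta\le\lambda(1-\varepsilon)(1-\delta).
\]

## 5. Additional Remarks

The failure in Theorem 13 affects decisions as well as estimates. Give the state \(o\) a second action which earns \(2\) and stops. This is the only optimal action there. The entry of the first action, indexed by its own uses, has the same law as before. So almost surely the algorithm prefers the wrong action infinitely often.

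When all the rates are small, the condition \(\beta<\beta_m\) reads, to first order,
\[
\varepsilon+(1-\lambda)+\delta<m(1-\beta).
\]
Exploration, restarting and the decay of the step sizes thus draw on one allowance, which is proportional to the number of moments available. For the sample-average steps \(1/k\) we have \(\beta_1=0\) and \(\beta_2<1/2\). For \(\varepsilon=0.1\) we have \(\beta_2<0.95\), whatever \(\lambda\) and \(\delta\) may be.

On the other hand, \(\beta_m\to1\) as \(m\to\infty\). If (i) and (ii) hold for every \(m\), convergence is therefore almost sure for all values of the parameters. This covers queueing networks with bounded jumps, linear holding costs and a fixed starting state.

The number \(\beta_m\) has a meaning for finite models too, although there Q-learning always converges in the end. Below it, Corollary 10 bounds the readings by the rewards, with a constant independent of the numbers of states and actions. Above it, Lemma 12 gives models whose true values at the starting states are at most one, but whose expected estimates exceed a fixed positive power of the number of states throughout runs \(N\) to \(2N\).

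In the inventory model of [7, section 5], the state is the backlog, orders are limited by a capacity and have arbitrary costs, and the backlog cost is linear. Demands are independent with a common finite mean. Start each run with no backlog, record the parity of the period, and discard inaccessible states. The absolute reward differs by a bounded amount from a multiple of the backlog, and the backlog grows by at most the demand, so (i) holds with \(m=1\). The total absolute reward in a run is at most a constant times the sum, over its periods, of one plus the cumulative demand. This bound is integrable and does not depend on the actions, so (iv) holds. Finally, the rewards are bounded above. By Theorem 9(c), Q-learning converges almost surely for every exploration probability, provided that \(\beta<\lambda(1-\delta)\). The user can always arrange this by the choice of \(\lambda\) and \(\delta\). Demand may have infinite variance, and its mean may exceed the capacity.

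Several questions are not settled here. We do not know what happens at \(\beta=\beta_m\) when \(m>1\), whether (iv) is needed for almost sure convergence when \(m=1\), or whether the range in Theorem 9(c) is the best possible. Assumption (iii) is used in Lemmas 7 and 8, and we make no claim about the critical discount factor for a single table in which a state may be its own successor.
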